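# Prescribing the Impact of Proportionality Across Committee Sizes in Large Approval Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments show that the fraction of committees satisfying the proportionality axioms JR and EJR+ can depend erratically on the committee size $k$. We ask which dependencies are possible. For fixed $\varepsilon>0$, a large number $m$ of candidates, and sizes $\varepsilon m\le k\le(1-\varepsilon)m$, we show that the only asymptotic constraint is that EJR+ implies JR. Any two sequences in $[0,1]$, one below the other, are realized up to $o(1)$ by a single profile with at most $\exp(m^{0.81})$ voters. In the same regime, one can instead prescribe the prevalence of up to $m^{0.05}$ candidates at every size. We also prove two limits: a sudden rise of the JR-fraction in this range requires almost quadratically many voters, and further constraints appear when $m-k$ is constant.

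## 1 Introduction

In approval-based multiwinner voting, proportionality axioms specify which committees represent the voters adequately. Two central examples are justified representation (JR) [Aziz et al., 2017] and its strengthening EJR+ [Brill and Peters, 2023]. A simple measure of how much an axiom demands in an election is the fraction of all committees that satisfy it.

Boehmer, Glessen, and Peters [2025] plot this fraction against the committee size $k$ for real-world profiles. Their curves have several local extrema and abrupt jumps, and the curves for JR and EJR+ separate and meet again. They conclude that experiments should choose $k$ with care.

One might still expect such curves to obey some law. Increasing $k$ has only two effects, and each is monotone: committees represent more voters, and the quota $n/k$ decreases. A bound on the number of oscillations, for instance, would allow conclusions about untested sizes. This leads to our *first research question*: which pairs of curves can a single profile produce?

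Boehmer et al. also measure a candidate's importance for proportionality through its prevalence and its power index. Unlike the approval score, both depend on $k$. Our *second research question* is how strong this dependency can be.

### 1.1 Our Contributions

We fix $\varepsilon>0$, let the number $m$ of candidates grow, and consider all sizes $\varepsilon m\le k\le(1-\varepsilon)m$ at once.

1. Any targets $0\le y_k\le x_k\le1$ are, up to $o(1)$, the EJR+- and JR-fractions of one profile (Theorem 4.2). For example, *every* committee of even size in this range can satisfy EJR+, while at each odd size only an $\exp(-\Omega(m^{0.1}))$ fraction satisfies JR.
2. The prevalences of up to $m^{0.05}$ candidates can be prescribed independently at all these sizes, up to $o(1)$. Their normalized power indices follow the same targets (Theorem 4.3).
3. A constant drop of the JR-fraction in one step is possible with $k+1$ voters, whereas a constant rise needs $\Omega(m^2/\log m)$ voters. This is tight up to the logarithm (Proposition 4.4).

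We also show that the first result does not extend to all sizes (Proposition 4.5).

The first two results follow from a construction that makes proportionality evaluate the sign of a low-degree polynomial (Theorem 3.2). It uses up to $\exp(m^{0.81})$ voters and very close ties. It therefore describes what the axioms permit, and makes no claim about typical elections. All proofs are in the appendix.

### 1.2 Related Work

The closest work is that of Boehmer et al. [2025], whose findings on the dependency on $k$ are experimental. Earlier experiments on restrictiveness are due to Bredereck et al. [2019] and Brill and Peters [2023].

The theoretical results we know concern one size at a time. Elkind et al. [2023] show that at least $m-k+1$ committees satisfy JR if every candidate has a supporter. Under impartial culture with fixed $m$ and many voters, all committees are likely to satisfy JR [Elkind et al., 2023] and EJR+ [Xia, 2025]. Bu et al. [2027] compare the rare violations of ten axioms in that model. Dong et al. [2025] show that the set of JR committees can be disconnected.

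Our question resembles that of McGarvey [1953] on majority relations. It also resembles results showing that the numbers of independent sets of each size in a graph can be ordered arbitrarily [Alavi et al., 1987; see also Cutler and Pebody, 2017].

Lemma 4.1 adapts an idea of Alman and Williams [2015]: estimate the size of a set from a sample, and use a polynomial that is correct near the estimate. Ballot distributions that are symmetric apart from a distinguished candidate appear in the query lower bounds for JR of Halpern et al. [2023].

## 2 Preliminaries

**Model and Notation.** A profile $A$ assigns a ballot $A_i\subseteq C$ to each voter $i\in N=[n]$, where $|C|=m$. It defines an election $\mathcal I_k=(N,C,A,k)$ for each $k\in[m]$, whose committees are the $k$-subsets of $C$. Probabilities over $W$ refer to a uniformly random committee of size $k$.

We fix $\varepsilon\in(0,1/2)$ and let $K=\{k\in\mathbb N:\varepsilon m\le k\le(1-\varepsilon)m\}$. Unless stated otherwise, $m$ is sufficiently large in terms of $\varepsilon$, and hidden constants depend only on $\varepsilon$.

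**Proportionality Axioms.** A set $W\subseteq C$ has a *violation at level* $\ell\in[k]$ in $\mathcal I_k$ if some $c\notin W$ has at least $\ell n/k$ supporters who each approve fewer than $\ell$ members of $W$. It satisfies *JR* if it has no violation at level 1, and *EJR+* if it has none at any level. We write $f_{\rm JR}(k)$ and $f_{\rm EJR+}(k)$ for the fractions of committees of $\mathcal I_k$ satisfying the axioms.

**Measures of Candidate Importance.** Fix one axiom, and call the committees satisfying it proportional. Following Boehmer et al. [2025], the *prevalence* of a candidate $a$ is the share of proportional committees containing $a$. Its *power index* counts the proportional committees $W\ni a$ for which $W\setminus\{a\}$ violates the axiom in $\mathcal I_k$. We *normalize* this index by dividing by the number of proportional committees.

## 3 Encoding Polynomials in Elections

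In this section, we build profiles in which two given polynomials decide which committees are proportional. Let $t_0=\lceil5m^{0.8}\rceil$.

**Definition 3.1.** A *test* on $S\subseteq C$ is a real polynomial $g(U,j)$ in the indicator variables of a set $U\subseteq S$ and one further variable $j$. It must have total degree less than $t_0$ and satisfy
$$1\le|g(U,j)|\le m^{t_0-1}\qquad\text{for all }U\subseteq S,\ j\in\{0,\dots,m\}.$$
We write $g(W)=g(W\cap S,|W|)$. The test *accepts* $W$ if $g(W)<0$ and *rejects* it otherwise.

**Theorem 3.2.** *Let $g$ and $g^+$ be tests on a set $S$ with $|S|\le m/2$. There is a profile with at most $\exp(m^{0.81})$ voters such that, for every $k\in K$:*

1. *Every committee accepted by $g$ satisfies JR, and every committee accepted by both tests satisfies EJR+.*
2. $\Pr[g\text{ rejects }W\text{ and }W\text{ satisfies JR}]\le\exp(-\Omega(m^{0.1}))$.
3. $\Pr[g^+\text{ rejects }W\text{ and }W\text{ satisfies EJR+}]\le\exp(-\Omega(\sqrt{\log m}))$.
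4. *With probability $1-\exp(-\Omega(m^{0.1}))$, the set $W\setminus\{a\}$ violates JR in $\mathcal I_k$ for every $a\in W\cap S$.*

The proof starts from ballot weights under which every unelected candidate has unrepresented support exactly $1/k$, for every committee of every size $k$. A tiny perturbation then breaks all these ties according to $g$. The weights sum to more than one, so they do not describe an election. We therefore keep only short ballots that contain one of a few designated *witnesses*. Since $g$ has low degree, the perturbation can be larger than the effect of the discarded long ballots.

These ballots would still violate EJR+ at level 2. To prevent this, each witness gets two *helpers*, whom almost none of its supporters approve. Finally, we encode $g^+$ at much higher levels, using ballots so long that they barely affect JR.

## 4 Dependency on the Committee Size

We now use Theorem 3.2 to answer our two questions, and then turn to its limits.

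### 4.1 Which Curves Can Occur?

A test that depends only on $|W|$ changes sign fewer than $t_0$ times, which is too few for arbitrary curves. However, a small sample of the candidates already reveals $|W|$ approximately, so the test only has to distinguish nearby sizes.

Let $|S|=s=\lceil\sqrt m\rceil$ and $\delta=2\exp(-2m^{0.1})$. Call $U\subseteq S$ *$k$-typical* if $\bigl|m|U|/s-k\bigr|\le m^{0.8}$.

**Lemma 4.1.** *For $k\in K$, the set $W\cap S$ is $k$-typical with probability at least $1-\delta$, and it takes each value with probability at most $\delta$. For any families $\mathcal R_k$ of $k$-typical sets, $k\in K$, there is a single test that rejects a committee $W$ of size $k\in K$ exactly if $W\cap S\in\mathcal R_k$.*

Choosing families of the right probability gives our main result.

**Theorem 4.2.** *For all numbers $0\le y_k\le x_k\le1$, $k\in K$, there is a profile with $m$ candidates and at most $\exp(m^{0.81})$ voters such that, for every $k\in K$,*
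$$x_k\le f_{\rm JR}(k)\le x_k+\exp(-\Omega(m^{0.1})),$$
$$y_k\le f_{\rm EJR+}(k)\le y_k+\exp(-\Omega(\sqrt{\log m})).$$

The lower bounds have no error term. Thus, for any $K'\subseteq K$, we can make all committees with size in $K'$ satisfy EJR+, while almost no committee with size in $K\setminus K'$ satisfies JR. Every axiom between JR and EJR+ then follows the same pattern.

### 4.2 How Stable Is a Candidate's Importance?

Tests also control which committees are accepted. Hence a candidate can belong to almost all proportional committees at one size and to almost none at the next, although the ballots do not change.

**Theorem 4.3.** *Let $Z\subseteq C$ with $|Z|\le m^{0.05}$, and let $v_{a,k}\in[0,1]$ for $a\in Z$ and $k\in K$. There is a profile with at most $\exp(m^{0.81})$ voters with the following property. For both axioms, all $a\in Z$, and all $k\in K$, the prevalence and the normalized power index of $a$ in $\mathcal I_k$ are within $\exp(-\Omega(m^{0.1}))$ of $v_{a,k}$.*

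### 4.3 What Cannot Happen?

Sudden drops need few voters. If $k+1$ voters each approve a different single candidate, then $f_{\rm JR}(k)=1$ and $f_{\rm JR}(k+1)=1/\binom m{k+1}$. Sudden rises are harder to produce.

**Proposition 4.4.** *For every profile and every $1\le k<m$,*
$$f_{\rm JR}(k+1)-f_{\rm JR}(k)\le\left\lceil\frac nk\right\rceil\frac{m(1+\ln n)}{k(m-k)}.$$
*Thus, a constant rise at $k\in K$ requires $n=\Omega(m^2/\log m)$. For $m=2k\ge6$, a rise from $1/2$ to $1$ occurs with fewer than $m^2/4$ voters.*

Close to $k=m$, the curve is constrained regardless of the number of voters.

**Proposition 4.5.** *Fix an integer $j\ge1$. Every profile with $f_{\rm JR}(m-j)=1$ satisfies $f_{\rm JR}(m-j-1)\ge(2j+2)^{-2j-2}-o(1)$ as $m\to\infty$.*

## 5 Conclusion

In large elections and for sizes between $\varepsilon m$ and $(1-\varepsilon)m$, the axioms impose asymptotically no relation between the fractions at different sizes. Any regularity seen there must come from the ballots or from the size of the electorate.

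Two questions remain open. How many voters does Theorem 4.2 need? Our bounds are $\Omega(m^2/\log m)$ and $\exp(m^{0.81})$. And how close to $1$ and $m$ can its range of sizes be extended?

## References

- Y. Alavi, P. Malde, A. Schwenk, P. Erdős. The vertex independence sequence of a graph is not constrained. *Congressus Numerantium*, 1987.
- J. Alman, R. Williams. Probabilistic polynomials and Hamming nearest neighbors. *FOCS*, 2015.
- H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 2017.
- N. Boehmer, L. Glessen, J. Peters. Understanding the impact of proportionality in approval-based multiwinner elections. arXiv, 2025.
- R. Bredereck, P. Faliszewski, A. Kaczmarczyk, R. Niedermeier. An experimental view on committees providing justified representation. *IJCAI*, 2019.
- M. Brill, J. Peters. Robust and verifiable proportionality axioms for multiwinner voting. *EC*, 2023.
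- F. Bu, A. Karakoulakis, A. Gionis. When do stronger representation axioms reject more committees? arXiv:2612.40360, 2027.
- J. Cutler, L. Pebody. Maximal-clique partitions and the Roller Coaster Conjecture. *Journal of Combinatorial Theory A*, 2017.
- C. Dong, F. Frank, J. Peters, W. Suksompong. Reconfiguring proportional committees. arXiv:2504.15157, 2025.
- E. Elkind, P. Faliszewski, A. Igarashi, P. Manurangsi, U. Schmidt-Kraepelin, W. Suksompong. Justifying groups in multiwinner approval voting. *Theoretical Computer Science*, 2023.
- D. Halpern, G. Kehne, A. Procaccia, J. Tucker-Foltz, M. Wüthrich. Representation with incomplete votes. *AAAI*, 2023.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- D. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.
- L. Xia. A linear theory of multi-winner voting. arXiv, 2025.

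## A Missing Proofs for Section 3

A *weighting* is a function $w\colon2^C\to\mathbb R$, with norm $\|w\|=\sum_B|w(B)|$. Throughout, $W$ is a committee of size $k\in K$, and $\ell\in[k]$. Let
$$F_\ell(w)=\sum_{B:\,|B\cap W|<\ell}w(B),\qquad F_{c,\ell}(w)=\sum_{B\ni c:\,|B\cap W|<\ell}w(B).$$
If $w(B)$ is the share of voters with ballot $B$, then $c\notin W$ causes a violation at level $\ell$ exactly if $F_{c,\ell}(w)\ge\ell/k$.

### A.1 Tools

Hoeffding [1963, Theorem 4] shows that the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. In particular, the mean of $r$ values sampled without replacement from a $0/1$ population deviates from its expectation by more than $x$ with probability at most $2\exp(-2rx^2)$.

Let $B$ be a uniformly random $r$-subset of a set $H\subseteq C$ with $|C\setminus H|\le3$. At least an $\varepsilon/2$ share of $H$ lies in $W$, so $\mathbb E[2^{-|B\cap W|}]\le(1-\varepsilon/4)^r$. Markov's inequality gives
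$$\Pr[|B\cap W|<\ell]\le\tau(r,\ell):=\min\{1,2^\ell e^{-\varepsilon r/4}\}.\tag{1}$$
Since $\tau(r,\ell)\le e^{-\varepsilon r/8}$ for $r\ge8\ell/\varepsilon$, we have
$$(r+1)\tau(r,\ell)=O(\ell),\qquad\sum_{r\ge0}\tau(r,\ell)=O(\ell),\qquad\sum_{r\ge0}(r+1)\tau(r,\ell)=O(\ell^2).\tag{2}$$

We also use the following *exposure bound*, which is immediate from $k\in K$. Conditioned on the membership of at most $\varepsilon m/2$ candidates in a random $W$, any further candidate lies in $W$ with probability in $[\varepsilon/2,1-\varepsilon/2]$.

**Lemma A.1.** *Let $H\subseteq C$ and $1\le t\le D$. Let $P\colon2^H\to\mathbb R$ be a polynomial of degree at most $D$ in the indicator variables, with $|P|\le m^D$ and $P(X)=0$ whenever $|X|<t$. Then there is a weighting $\sigma$, supported on subsets of $H$ of size at most $D$, such that $\|\sigma\|\le m^{3D}$ and*
$$\sum_{B:\,|B\cap X|<t}\sigma(B)=P(X)\qquad\text{for all }X\subseteq H.$$

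*Proof.* Write $P(X)=\sum_Y\alpha_Y\mathbf 1[Y\subseteq X]$, where $\alpha_Y=\sum_{X\subseteq Y}(-1)^{|Y\setminus X|}P(X)$. Then $\alpha_Y=0$ unless $t\le|Y|\le D$, and $|\alpha_Y|\le(2m)^D$. For $|Y|\ge t$, we have
$$\sum_{B\subseteq Y:\,|B\cap X|<t}(-1)^{|B|}=(-1)^{t-1}\binom{|Y|-1}{t-1}\mathbf 1[Y\subseteq X].$$
Indeed, if there is an $a\in Y\setminus X$, the terms cancel in pairs that differ in $a$. Otherwise the sum is $\sum_{j<t}(-1)^j\binom{|Y|}j$.

So each indicator $\mathbf 1[Y\subseteq X]$ has a representation of the required form with norm at most $2^D$. Summing over at most $(m+1)^D$ sets $Y$ gives $\|\sigma\|\le(4m(m+1))^D\le m^{3D}$. ∎

### A.2 The Construction

Set $q=\lceil m^{0.1}\rceil$, $p=\lceil\sqrt{\ln m}\rceil$, and $L=\lceil\ln^2m\rceil$. For $i\ge0$, let
$$R_i=Lt_i,\qquad t_{i+1}=LR_i,\qquad\eta_i=m^{-12t_i}.$$
Then $R_p=m^{0.8+o(1)}$, and so $pqR_p=o(m)$.

Choose $q+p$ disjoint triples outside $S$. Each consists of a witness $c$ and its helpers $d_c,d'_c$. Call $c$ *armed* if $c\notin W$ and $d_c,d'_c\in W$. We define weightings $w_0,\dots,w_p$, called *gadgets*. Gadget 0 owns $q$ witnesses, and each other gadget owns one. We write $w_{\le i}=w_0+\dots+w_i$.

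**Gadget 0.** For $1\le|B|=r\le m-1$, let
$$\beta(B)=\int_0^1\rho^{r-1}(1-\rho)^{m-r-1}\,d\rho=\frac{(r-1)!\,(m-r-1)!}{(m-1)!}\ge m^{-r}.$$
For $c\notin W$, the binomial theorem gives
$$F_{c,1}(\beta)=\int_0^1(1-\rho)^{k-1}\,d\rho=\frac1k.$$
The size-$r$ ballots containing one given candidate have total $\beta$-weight $1/(m-r)$. Hence, for $r\le R_0$, those containing two given candidates have weight $O(r/m^2)$, and those containing three have weight $O(r^2/m^3)$.

For $X\subseteq C$, define $\Phi(X)=-\sum_{j=0}^{|X|-1}g(X\cap S,j)$. Summation raises the degree by at most one, so $\Phi$ has degree at most $t_0$. Also, $|\Phi|\le m^{t_0}$ and $\Phi(\emptyset)=0$. Let $\sigma_0$ be given by Lemma A.1 with $H=C$, $t=1$, and $D=t_0$. Put $\tilde\beta=\beta+\eta_0\sigma_0$ on ballots of sizes $1,\dots,m-1$. Then $|\tilde\beta-\beta|\le m^{-2t_0}\beta$ pointwise, so $\tilde\beta\ge0$. As witnesses lie outside $S$, every witness $c\notin W$ satisfies
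$$F_{c,1}(\tilde\beta)=\frac1k+\eta_0\bigl(\Phi(W)-\Phi(W\cup\{c\})\bigr)=\frac1k+\eta_0\,g(W).\tag{3}$$

We set $w_0(B)=\tilde\beta(B)$ if $|B|\le R_0$ and $B$ contains some witness of gadget 0 but neither helper of that witness. Otherwise, $w_0(B)=0$.

**Gadget $i\ge1$.** Let $c$ be its witness and $d,d'$ the helpers. Abbreviate $t=t_i$, $R=R_i$, $\eta=\eta_i$, and $H=C\setminus\{c,d\}$.

Order $H$ and one marker uniformly at random, and let $u$ be the distribution of the set $B$ of elements before the marker. Then $|B|$ is uniform on $\{0,\dots,m-2\}$, and $B$ is uniform given its size. Moreover, $|B\cap W|$ is uniform on $\{0,\dots,|W\cap H|\}$.

Let $u'$ be the analogous distribution for $H\setminus\{d'\}$, and obtain $u''$ from $u'$ by adding $d'$ to every set. On a size-$r$ set in their supports, $u'/u=(m-1)/(m-2-r)$ and $u''/u=(m-1)/r$. Thus
$$\kappa=(t-1)u'-tu''$$
satisfies $|\kappa|\le m^2u$ pointwise.

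Apply Lemma A.1 with $D=2t$ to $P(X)=\binom{|X|}t\,g^+(X\cap S,|X|+1)$. This gives $\sigma$ with $\|\sigma\|\le m^{6t}$. Set
$$\nu=u+m^{-3t}\kappa+\eta\sigma.$$
As $u\ge m^{-2t-1}$ on the support of $\sigma$, we have $|\nu-u|\le m^{-2t}u$ pointwise.

Let $\lambda=(1+o(1))t/m$ be the $\nu$-weight of the sets of size less than $t$. Let $\gamma$ be the $w_{\le i-1}$-weight of the ballots containing $c$. We obtain $w_i$ from $\nu$ in three steps:

1. Delete all sets of size greater than $R$.
2. Replace all sets of size less than $t$ by weight $\lambda-\gamma$, spread uniformly over the $(t-1)$-subsets of $H$.
3. Add $c$ to every set.

### A.3 Analysis of the Gadgets

Every ballot of gadget $i$ contains one of its witnesses and has at most $R_i+1$ members. We first bound the interaction between gadgets.

**Lemma A.2.** *Each $w_i$ is nonnegative and has the following properties.*

- *(a) The ballots containing a given witness of gadget $i$ have $w_i$-weight at most $2R_i/m$.*
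- *(b) If $a\notin W$ is not a witness of gadget $i$, then $F_{a,\ell}(w_i)=O(qR_i\ell/m^2)$.*
- *(c) If $i\ge1$, then $F_\ell(w_i)\le\tau(t_i-1,\ell)$.*

Since $pqR_p=o(m)$, the bounds in (b) sum to $o(\ell/m)$ over all gadgets.

*Proof.* We have $w_0\ge0$, and (a) follows by summing $(1+o(1))/(m-r)$ over $r\le R_0$. For (b), sum over the $q$ witnesses that a ballot can contain besides $a$. By (1) and (2),
$$F_{a,\ell}(w_0)\le O(qR_0/m^2)\sum_{r\ge2}\tau(r-2,\ell)=O(qR_0\ell/m^2).$$

For $i\ge1$, we use induction. All earlier ballots have fewer than $t$ members. So (b) for the earlier gadgets, applied at level $t$ to any committee omitting $c$, gives $0\le\gamma=o(t/m)$. Hence $\lambda-\gamma>0$ and $w_i\ge0$. The total weight of $w_i$ is at most $(1+o(1))(R+1)/(m-1)$, which proves (a).

Before step 3, $w_i$ is bounded pointwise by a weighting that is uniform on each size class of $H$. This weighting has total $2t/m$ on size $t-1$ and $2/m$ on each size $r\in[t,R]$. So (c) follows from (1). Only an $O(R/m)$ share of each class contains $a$, and therefore
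$$F_{a,\ell}(w_i)\le O(R/m^2)\Bigl(t\,\tau(t-2,\ell)+\sum_{r\ge t}\tau(r-1,\ell)\Bigr)=O(R\ell/m^2).$$
The hidden constant does not depend on $i$. ∎

**Lemma A.3.** *Let $c\notin W$ be a witness of gadget 0. Then $F_{c,\ell}(w_0)\le\ell/k-\eta_0$, unless $\ell=1$ and $g$ rejects $W$. If $c$ is armed, then $F_{c,1}(w_0)\ge1/k+\eta_0g(W)-\eta_0/2$.*

*Proof.* For $\ell=1$, the upper bound follows from $w_0\le\tilde\beta$ and (3). If $c$ is armed, every ballot disjoint from $W$ avoids both helpers. So $F_{c,1}(w_0)$ differs from $F_{c,1}(\tilde\beta)$ only by ballots longer than $R_0$. By (1), these contribute at most $2m\,\tau(R_0,1)\le\eta_0/2$.

Now let $\ell\ge2$. First consider the ballots containing $c$ and neither helper. Under $\beta$, they arise by drawing $\rho$ with density $1-\rho$ and including each of the other $m-3$ candidates independently with probability $\rho$. Fix $k-2$ members of $W$ that are not helpers of $c$. For $0\le j\le k-1$, the ballots containing exactly $j$ of them have weight
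$$\binom{k-2}j\int_0^1\rho^j(1-\rho)^{k-1-j}\,d\rho=\frac{k-1-j}{k(k-1)}.$$
Summing over $j<\ell$, these ballots contribute at most
$$\frac\ell k-\frac{\ell(\ell-1)}{2k(k-1)}\le\frac\ell k-\frac{\ell^2}{4m^2}.$$

Every other ballot of $w_0$ containing $c$ also contains a helper of $c$ and a second witness of gadget 0. There are at most $2q$ such pairs. By (1) and (2), these ballots contribute $\beta$-weight at most
$$O(q/m^3)\sum_{r=3}^{R_0}r^2\tau(r-3,\ell)=O(qR_0\ell^2/m^3)=o(\ell^2/m^2).$$
Passing from $\beta$ to $\tilde\beta$, we get $F_{c,\ell}(w_0)\le\ell/k-\ell^2/(8m^2)+m^{-2t_0}\le\ell/k-\eta_0$. ∎

**Lemma A.4.** *Let $c\notin W$ be the witness of gadget $i\ge1$. Then $F_{c,\ell}(w_{\le i})\le\ell/k-\eta_i$, unless $\ell=t_i$ and $g^+$ rejects $W$. If $c$ is armed and $g^+$ rejects $W$, then $F_{c,t_i}(w_{\le i})\ge t_i/k+\eta_i/2$.*

*Proof.* We use the notation of the construction. Note that $F_\ell(u)$ equals $\ell/k$ if $d\in W$, and $\ell/(k+1)$ otherwise.

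*Levels $\ell\ge t$.* The earlier ballots and the sets created in step 2 have fewer than $t$ members. They count with their full weight $\gamma+(\lambda-\gamma)=\lambda$, as do the short sets of $\nu$. Hence $F_{c,\ell}(w_{\le i})$ equals $F_\ell(\nu)$ minus the contribution of the sets deleted in step 1.

If $d\notin W$, then $F_\ell(\nu)\le\ell/(k+1)+m^{-2t}\le\ell/k-\eta$. So assume $d\in W$. If $d'\notin W$, then $F_\ell(\kappa)=-\ell/k$. If $d'\in W$, then
$$F_\ell(\kappa)=\frac{(t-1)\min\{\ell,k-1\}-t(\ell-1)}{k-1}\le\frac{t-\ell}{k-1},$$
with equality for $\ell=t$. For $\ell>t$, both cases give $F_\ell(\kappa)\le-1/m$, and so
$$F_\ell(\nu)\le\ell/k-m^{-3t-1}+m^{-6t}\le\ell/k-\eta.$$
For $\ell=t$, the choice of $\sigma$ gives
$$F_t(\nu)\le\frac tk+\eta\binom{k-1}t g^+(W),$$
with equality if $c$ is armed. At this level, the deleted sets contribute at most $2\tau(R,t)\le\eta/2$. Since $|g^+(W)|\ge1$, both claims about level $t$ follow.

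*Levels $\ell<t$.* Let $\pi$ be the probability that a uniform $(t-1)$-subset of $H$ has at least $\ell$ members in $W$. Some such subset lies inside $W$, so $\pi\ge m^{-t}$.

Let $\xi=F_{c,\ell}(w_{\le i-1})$. Then $\xi\le\gamma$, and $\xi\le\ell/(2m)$ by Lemma A.2(b). The earlier ballots and the sets from step 2 together contribute
$$\xi+(\lambda-\gamma)(1-\pi)\le\lambda(1-\pi)+\xi\pi.$$

We compare this with $u$. A uniform $r$-subset of $H$ has fewer than $\ell$ members in $W$ with probability at least $1-\pi$ if $r<t$, and with probability 1 if $r<\ell$. So the sets of size less than $t$ contribute at least $(t(1-\pi)+\ell\pi)/(m-1)$ to $F_\ell(u)$.

Replacing $\lambda$ by $t/(m-1)$, and $\nu$ by $u$ on the longer sets, costs at most $\|\nu-u\|\le m^{-2t}$ in total. Therefore
$$F_{c,\ell}(w_{\le i})\le F_\ell(u)-\frac{\ell\pi}{m-1}+\frac{\ell\pi}{2m}+m^{-2t}\le\frac\ell k-\frac{m^{-t-1}}2+m^{-2t}\le\frac\ell k-\eta.\qquad∎$$

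### A.4 Proof of Theorem 3.2

Let $w=w_{\le p}$. By Lemma A.2(a), $\|w\|\le2(q+p)R_p/m<1$. Put $n=m^{2R_p}\le\exp(m^{0.81})$. For each $B$, create $\lfloor nw(B)\rfloor$ voters with ballot $B$. All remaining voters approve every candidate, so they never take part in a violation. Rounding only decreases weights, and it does so by at most $(m+1)^{R_p+1}/n\le\eta_p/2$ in total.

*Claim 1.* Let $c\notin W$. If $c$ is not a witness, Lemma A.2(b) gives $F_{c,\ell}(w)=o(\ell/m)<\ell/k$. Suppose that $c$ is a witness of gadget $i$.

For $\ell>4R_i$, Lemma A.2(a) and (b) give $F_{c,\ell}(w)\le\ell/(2m)+o(\ell/m)<\ell/k$. For $\ell\le4R_i$, Lemma A.2(c) bounds the contribution of all later gadgets by
$$p\,2^{4R_i}e^{-\varepsilon(LR_i-1)/4}<\eta_i.$$
By Lemmas A.3 and A.4, a violation is therefore possible only in two cases: $\ell=1$ and $g$ rejects $W$, or $\ell=t_i>1$ and $g^+$ rejects $W$. This proves the claim.

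*Claims 2 and 3.* If $g$ rejects $W$ and a witness of gadget 0 is armed, Lemma A.3 gives a JR violation that survives rounding. If $g^+$ rejects $W$ and the witness of another gadget is armed, Lemma A.4 likewise gives an EJR+ violation. By the exposure bound, the probability that none of $r$ given witnesses is armed is at most $(1-\varepsilon^3/8)^r$. Take $r=q$ and $r=p$.

*Claim 4.* Suppose that a witness $c$ of gadget 0 is armed, and let $a\in W\cap S$. Lemma A.3 and the bound on $|g|$ give $F_{c,1}(w_0)\ge1/k-m^{-t_0}$. Removing $a$ also leaves the ballot $\{c,a\}$ unrepresented, which has weight at least $m^{-2}/2$. The total exceeds $1/k$ even after rounding. ∎

## B Missing Proofs for Section 4

**Proof of Lemma 4.1.** By Hoeffding's inequality, $W\cap S$ is not $k$-typical with probability at most $2\exp(-2sm^{-0.4})\le\delta$. By the exposure bound, each of its values has probability at most $(1-\varepsilon/2)^s\le\delta$. Define
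$$g(U,j)=\sum_{V\subseteq S}\mathbf 1[U=V]\Bigl(1-2\prod_{k\in K:\,V\in\mathcal R_k}(j-k)^2\Bigr).$$
Each indicator has degree $s$, and each product ranges over at most $2m^{0.8}+1$ sizes. So $g$ has degree at most $s+4m^{0.8}+2<t_0$.

For $j\in\{0,\dots,m\}$, its values are odd integers of absolute value at most $2m^{4m^{0.8}+2}\le m^{t_0-1}$. Hence $g$ is a test. For $k\in K$, the value $g(U,k)$ is positive exactly if $U\in\mathcal R_k$. ∎

**Proof of Theorem 4.2.** For each $k\in K$, order the $k$-typical sets arbitrarily. Let $\mathcal R_k$ be the longest initial segment that contains $W\cap S$ with probability at most $1-x_k$. Define $\mathcal R_k^+$ in the same way for $1-y_k$, so that $\mathcal R_k\subseteq\mathcal R_k^+$.

Let $g$ and $g^+$ be the tests from Lemma 4.1. By that lemma, their acceptance probabilities lie in $[x_k,x_k+\delta]$ and $[y_k,y_k+\delta]$, respectively. Every committee accepted by $g^+$ is accepted by $g$. Claim 1 of Theorem 3.2 now gives both lower bounds, and Claims 2 and 3 give the upper bounds. ∎

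**Proof of Theorem 4.3.** Choose $S\supseteq Z$ of size $s$, and let $b=(\varepsilon/2)^{|Z|}$. For $V\subseteq Z$, put
$$\mu_k(V)=\prod_{a\in V}v_{a,k}\prod_{a\in Z\setminus V}(1-v_{a,k}).$$
The exposure bound gives $\Pr[W\cap Z=V]\ge b$. For each $V$, add $k$-typical sets $U$ with $U\cap Z=V$ to $\mathcal R_k$ for as long as this preserves
$$\Pr[W\cap Z=V\text{ and }W\cap S\notin\mathcal R_k]\ge b\,\mu_k(V).$$
By Lemma 4.1, the two sides finally differ by at most $\delta$.

Apply Theorem 3.2 to the resulting test $g$ and to $g^+=-1$. For either axiom, Claims 1 and 2 give
$$\Pr[W\text{ is proportional}]\approx b,\qquad\Pr[W\text{ is proportional and }a\in W]\approx b\,v_{a,k},$$
with errors at most $2^{|Z|}\delta+\exp(-\Omega(m^{0.1}))$. By Claim 4, the second estimate remains valid if we also require that $W\setminus\{a\}$ violates the axiom. Both $2^{|Z|}$ and $1/b$ are $\exp(O(m^{0.05}))$, so taking quotients proves the theorem. ∎

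**Proof of Proposition 4.4.** Draw $W$ of size $k$ and then $a\in C\setminus W$ uniformly, so that $W\cup\{a\}$ is a uniform committee of size $k+1$. Let $\Lambda$ be the largest size of a ballot disjoint from $W$, or $0$ if there is none. A union bound gives $\Pr[\Lambda>r]\le ne^{-rk/m}$. Hence
$$\mathbb E[\Lambda]\le\int_0^\infty\min\{1,ne^{-rk/m}\}\,dr=\frac mk(1+\ln n).$$

If $W$ violates JR, fix $\lceil n/k\rceil$ unrepresented voters who approve a common candidate. Unless one of them approves $a$, they also form a violation for $W\cup\{a\}$ in $\mathcal I_{k+1}$. So $W$ violates JR while $W\cup\{a\}$ satisfies it with probability at most $\lceil n/k\rceil\,\mathbb E[\Lambda]/(m-k)$. This proves the inequality.

For the example, let $m=2k$ and $n=k(k-1)$, and fix a candidate $c$. For every $a\ne c$, one voter approves $\{c,a\}$. All other voters approve everyone. A committee containing $c$ represents all voters. A size-$k$ committee without $c$ leaves $k-1=n/k$ supporters of $c$ unrepresented, so $f_{\rm JR}(k)=1/2$. A committee of size $k+1$ leaves at most $k-2<n/(k+1)$ voters unrepresented, so $f_{\rm JR}(k+1)=1$. ∎

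**Proof of Proposition 4.5.** Let $s_c$ be the share of voters with ballot $\{c\}$, and let $\mu$ be the share approving at least two candidates. Some JR committee of size $m-j$ omits $c$, so $s_c<1/(m-j)$.

Draw $W$ of size $m-j-1$. Let $M$ be the share of voters who approve at least two candidates but no member of $W$. Then $\mathbb E[M]\le\mu(j+1)^2/m^2$. A JR violation caused by $c$ requires
$$s_c+M\ge\frac1{m-j-1},\tag{4}$$
and therefore $M>1/m^2$. Put $\mu_0=1/(2(j+1)^2)$. If $\mu\le\mu_0$, Markov's inequality gives $f_{\rm JR}(m-j-1)\ge1/2$.

Otherwise, $\sum_cs_c\le1-\mu_0\le(1-\mu_0/2)^2$. So at least $\mu_0m/2$ candidates satisfy $s_c\le(1-\mu_0/2)/m$. With probability at least $(\mu_0/2)^{j+1}-o(1)$, all $j+1$ candidates outside $W$ are of this kind. In that case, (4) requires $M\ge\mu_0/(2m)$, an event of probability $o(1)$ by Markov's inequality. Since $\mu_0/2=(2j+2)^{-2}$, the claim follows. ∎
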